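# Nothing Beyond Belief

Claude

*Autonomous unpublished manuscript*

### On the Exact Limit of Message-Passing Graph Neural Networks with Arbitrary Aggregations

**Abstract.** We determine how well Message-Passing Graph Neural Networks (MP-GNNs) can classify the vertices of a stochastic block model of average degree $d\to\infty$. The aggregation functions and the depth are arbitrary, and identifiers and global attention are allowed. The only restriction is that the aggregations output $o(d)$ bits per vertex in total. We prove that no such network exceeds the accuracy of the belief propagation (BP) fixed point, taken in the limit of a vanishing perturbation. A constant-depth sum-aggregation network attains the unperturbed value. If a positive fraction of the labels is given, the two values agree at all but countably many signal strengths.

In particular, with $k$ symmetric classes and signal below the Kesten–Stigum threshold, every such network has accuracy $1/k+o(1)$. For large $k$, an aggregation that keeps the neighbor list reaches accuracy $0.99$ on the same graphs. The bounds use no complexity assumption.

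## 1 Introduction

Message-Passing Graph Neural Networks (Gilmer et al., 2017) keep a value at every vertex of a graph and update it in layers:

$$v^{(t+1)}=\mathrm{comb}\Big(v^{(t)},\ \mathrm{agg}\{\!\{\mathrm{msg}(v^{(t)},u^{(t)}) : u\in N_G(v)\}\!\}\Big).$$

The edges are read only through the aggregation, which compresses a whole neighborhood into a short vector. Many aggregations have been proposed, so it is natural to ask what the best possible one could achieve.

The usual yardstick, Color Refinement (Xu et al., 2019; Morris et al., 2019), ceases to be an obstacle once vertices have random identifiers (Abboud et al., 2021). Rosenbluth (2026) introduced a different one, the *information complexity* of a network: the total bit-length of the aggregation values at a vertex. He showed that it is $O(\log n)$ for fixed ReLU networks over a broad class of aggregations. Such networks therefore induce only polynomially many equivalence classes. A count of classes, however, puts no limit on a classifier with $k$ outputs, and it says nothing about typical graphs.

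We ask what information complexity implies for the accuracy of vertex classification in its standard probabilistic model, the stochastic block model. Decelle et al. (2011) conjectured that no efficient algorithm beats belief propagation there, although exhaustive search sometimes does (Banks et al., 2016; Abbe and Sandon, 2018). Whether learned message passing can beat BP has been studied experimentally (Chen et al., 2019; Duranthon and Zdeborová, 2024).

In Celentano et al. (2020), the large-degree form of BP is proved optimal among general first-order methods. These use linear aggregation, Lipschitz updates and a fixed number of iterations. Montanari and Wein (2025) prove a corresponding result for constant-degree polynomials. Both works concern Gaussian-type matrix models, and neither covers arbitrary aggregations.

Baranwal et al. (2023) and Baranwal (2026) analyze message passing on sparse block models. The benchmark there is the best classifier on a tree-like neighborhood. It does not constrain a network that sees the entire graph.

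Loukas (2020) derives architecture-independent bounds from distributed computing, for specially constructed worst-case graphs. Chen and Grossman (2019) prove an average-case bound for broadcast protocols, but for directed graphs, where the inputs of different vertices can be made independent. In an undirected graph every edge is shared by two vertices.

### New Results

Two numbers $\mathrm{BP}\le \mathrm{BP}^+$ are defined in Section 2. The first is the accuracy at the fixed point of the BP state evolution. The second is its limit under a vanishing positive perturbation. For every block model with $d\to\infty$ we prove the following.

1. **No aggregation beats BP** (Theorem 3.8). Every MP-GNN with information complexity $o(d)$ has accuracy at most $\mathrm{BP}^++o(1)$. This covers every network with
$$\text{depth}\times\text{width}\times\text{precision}=o(d).$$
It also covers all logarithmic-aggregation networks of Rosenbluth (2026) as soon as $d/\log n\to\infty$.

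2. **Sum aggregation is optimal** (Theorem 3.9, Corollary 3.10). Constant-depth sum-aggregation networks, with random colors and a global sum, approach accuracy $\mathrm{BP}$. If a positive fraction of the labels is given, then $\mathrm{BP}=\mathrm{BP}^+$ at all but countably many signal strengths.

3. **Almost everything can be lost** (Corollary 3.11). Take $k$ symmetric classes and signal $0<\lambda<1$. With $o(d)$ bits per vertex, the accuracy is $1/k+o(1)$. With $O(d\log(n/d))$ bits it can be
$$1-\tfrac5\lambda\sqrt{\ln k/k}-o(1).$$
For dense graphs, the condition $o(d)$ is therefore best possible.

The proof shows that, given everything the network has computed, the class counts in a typical neighborhood remain Gaussian. It then shows that the network's knowledge grows continuously and cannot pass the BP fixed point. We use the pinning method (Montanari, 2008; Raghavendra and Tan, 2012), and Stein's identity for local fields in the spirit of Chatterjee (2010). Shared edges are handled by Lemma 3.5.

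## 2 Preliminaries

The vertex set is $V=[n]$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The letter $C$ denotes constants independent of $n$.

### Block Model

Fix a finite feature set $\mathcal Y$, a distribution $\pi$ on $[k]\times\mathcal Y$ giving every class positive probability, and a symmetric matrix $W\in\mathbb R^{k\times k}$ with columns $w_1,\dots,w_k$. Let $\rho=\rho(n)\in(0,\frac12]$ satisfy $d:=n\rho\to\infty$.

Each vertex independently draws a hidden class and a visible feature $(\sigma_u,y_u)\sim\pi$. Given these, the adjacency bits $A_{us}$ of the unordered pairs are independent, with

$$\Pr[A_{us}=1]=\rho+\sqrt{\rho(1-\rho)/n}\;W_{\sigma_u\sigma_s}.$$

A feature may reveal the class, so semi-supervised learning is included.

Let $x_u\in\mathbb R^k$ be the indicator vector of $\sigma_u$, and let $D=\mathbb E\,x_ux_u^\top$. For $U\subseteq V$, write $x_U$ for the classes in $U$ and $A_U$ for all adjacency bits with an endpoint in $U$. Define

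$$r_{us}=\frac{A_{us}-\rho}{\sqrt{n\rho(1-\rho)}},\qquad h_u=\sum_{s\ne u}r_{us}x_s .$$

We call $h_u$ the *field* of $u$. Given the classes,

$$|r_{us}|\le d^{-1/2},\qquad \mathbb E\, r_{us}=\frac{W_{\sigma_u\sigma_s}}n,\qquad \mathbb E\, r_{us}^2=\frac{1+O(d^{-1/2})}{n}. \tag{1}$$

Hence $\mathbb E(\sum_s r_{us}^2)^2\le C$, and $\mathbb E|\sum_{s\in U}r_{us}x_s|^2\le C|U|/n$ for every $U\not\ni u$.

The *accuracy* of guesses $\hat\sigma_1,\dots,\hat\sigma_n$ is

$$\mathbb E\max_\kappa\frac1n\big|\{u:\kappa(\hat\sigma_u)=\sigma_u\}\big|,$$

where $\kappa$ ranges over the permutations of $[k]$.

### Belief Propagation

For $Q\succeq0$, the *Gaussian channel* $\mathcal C(Q)$ draws $(\sigma,y)\sim\pi$ and outputs $y$ together with $\xi\sim\mathcal N(Qw_\sigma,Q)$. The posterior mean $\hat x$ of the indicator vector $x$ of $\sigma$ is

$$\hat x_a(Q;y,\xi)\ \propto\ \pi(a,y)\exp\big(w_a\cdot\xi-\tfrac12w_a^\top Qw_a\big).$$

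Put $\Phi(Q)=\mathbb E\,\hat x\hat x^\top\preceq D$ and $\mathrm{acc}(Q)=\mathbb E\max_a\hat x_a$. No guess based on the output is correct with probability above $\mathrm{acc}(Q)$. Every estimate $e$ based on the output has $\mathbb E(x-e)(x-e)^\top\succeq D-\Phi(Q)$.

Both $\Phi$ and $\mathrm{acc}$ are continuous. They are also monotone: for $Q\preceq Q'$, observing $\mathcal C(Q')$ is equivalent to observing $\mathcal C(Q)$ and $\mathcal C(Q'-Q)$ with independent noise.

The recursion $Q_0=0$, $Q_{j+1}=\Phi(Q_j)$ is the state evolution of BP at large degree (Lesieur et al., 2017). For $\delta\ge0$, iterating $Q\mapsto\Phi(Q)+\delta I$ from $0$ gives a bounded increasing sequence. Its limit $Q^\delta$ increases with $\delta$ and satisfies $\Phi(Q^\delta)=Q^\delta-\delta I$. Define

$$\mathrm{BP}=\mathrm{acc}(Q^0),\qquad \mathrm{BP}^+=\lim_{\delta\downarrow0}\mathrm{acc}(Q^\delta).$$

The perturbation accounts for unstable fixed points, which a deep network may escape.

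### Message-Passing Graph Neural Network

We use a permissive definition. The initial value of a vertex may depend on its identifier, its feature and random bits. A layer computes an aggregation value at each vertex, as in the introduction. The new value of a vertex may depend on its old value, its aggregation value and the multiset of all old values. This includes virtual nodes and global attention. The final value determines the guess. The depth and all functions are arbitrary and may depend on $n$.

Aggregation values are encoded by a prefix-free code. A network has *information complexity* $b(n)$ if, with probability $1-o(1)$, the aggregation values of all layers and all vertices have total length at most $nb(n)$.

### Blackboard Protocol

In a *blackboard protocol of length $B$*, the features $y$ are public and $B$ bits are written one after another. The features and the earlier bits determine the next writer $u$. Its bit depends on these data and on its row $A_{\{u\}}$. The guesses are functions of the features and the full transcript.

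Let $\tau_t$ be the first $t$ bits. Each vertex can check its own bits in a proposed transcript, so

$$\mathbf 1[\tau_t=\tau]=\prod_{u\in V}f_u(\tau,y,A_{\{u\}}) \tag{2}$$

for suitable $\{0,1\}$-valued functions $f_u$.

## 3 Limited to Belief Propagation

We turn the network into a protocol and stop it at the first moment when it knows more than BP. We then analyze the field of a random vertex at that moment, and conclude that with high probability the moment never arrives.

### From Aggregations to a Transcript

**Lemma 3.1.** *For every MP-GNN with information complexity $b$ there is a blackboard protocol of length $n\lceil b\rceil$ whose accuracy is lower by at most $o(1)$.*

*Proof.* Make the random bits public, and let the vertices write their aggregation values layer by layer. By induction, all vertex values are public. Each vertex can therefore compute its next aggregation value from its own row. Truncate or pad the transcript to the required length, and fix the best choice of random bits. ∎

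From now on, fix a protocol of length $B=nb$ with $1\le b=o(d)$. Fix $\delta>0$ and put $\bar Q=Q^\delta$.

### Stopping at a Barrier

Set

$$\alpha=(b/d)^{1/12},\qquad m=\lceil\alpha n\rceil,\qquad J=\lfloor\alpha^{-1/2}\rfloor,\qquad\gamma=n^{-1/4}.$$

Thus $d^{-1/12}\le\alpha\to0$. Independently of the graph, choose the following uniformly at random:

- disjoint sets $R_1,\dots,R_J$ of size $2m$, whose union $R$ has size $o(n)$;
- an ordering $v_1,v_2,\dots$ of $V\setminus R$;
- an integer $\ell\in\{m+1,\dots,2m\}$.

Put

$$R_0=\{v_1,\dots,v_{2m}\},\qquad P=\{v_1,\dots,v_\ell\},\qquad v=v_1,\qquad S=V\setminus(R\cup P).$$

Conditional expectations and information quantities are computed with these choices fixed. Plain $\mathbb E$ and $\Pr$ also average over them.

For $U\subseteq V$ and $t\le B$, define sequential predictions and their error matrix by

$$e^U_u(t)=\mathbb E[x_u\mid y,\tau_t,x_U,A_U,x_1,\dots,x_{u-1}],\qquad M^U_t=\mathrm{err}(e^U(t)),$$

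where $\mathrm{err}(g)=\frac1n\sum_u(x_u-g_u)(x_u-g_u)^\top$. These predictions are almost never beaten (see the appendix).

**Lemma 3.2.** *Let each $g_u$ be a probability vector determined by $(y,\tau_t,x_U,A_U,x_1,\dots,x_{u-1})$. Then $\mathrm{err}(g)\succeq M_t^U-\gamma I$, except with probability $2k^2e^{-\sqrt n/(8k^2)}$.*

A *crossing* occurs if $M^R_t\not\succeq D-\bar Q$ for some $t\le B$. In that case, let $t^*$ be the first such time. Take a unit vector witnessing the violation and round its coordinates to multiples of $1/n$, obtaining $\zeta$. If there is no crossing, put $t^*=B$ and $\zeta=0$. In both cases,

$$\zeta^\top M^R_{t^*}\zeta\le\zeta^\top(D-\bar Q)\zeta+O(1/n). \tag{3}$$

Let $\kappa$ be an optimal permutation for the protocol's final guesses. Define

$$\theta=(\tau_{t^*},t^*,\zeta,\kappa),\qquad \mathcal G=\sigma(y,\theta,x_P,A_P),\qquad\Sigma=\frac1n\sum_u\mathrm{Cov}(x_u\mid\mathcal G).$$

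The triple $(t^*,\zeta,\kappa)$ takes polynomially many values, so $H(\theta)\le Cnb$. When $t^*<B$ we set $\kappa$ to the identity. With this convention, the event that $\theta$ takes a given value has indicator

$$\prod_u f_u(\tau,y,A_{\{u\}})\times(\text{a function of }x,y,A_R). \tag{4}$$

**Lemma 3.3.** *For every $\varepsilon>0$, with probability $1-o(1)$ we have $\Sigma\succeq D-\bar Q-\varepsilon I$.*

*Proof.* We apply Lemma 3.2 only polynomially many times, so all applications hold simultaneously with probability $1-o(1)$.

For $u\notin R$, the $a$-th coordinate of $e^R_u(0)$ is proportional to $\pi(a,y_u)\prod_{s\in R}(1+r_{us}W_{a\sigma_s})$. The product tends to $1$ in probability, by (1) and $|R|=o(n)$. Thus $M_0^R$ converges in probability to $D-\Phi(0)\succeq D-\bar Q+\delta I$. So $t^*\ge1$ with high probability.

Given the data of time $t-1$, there are only two candidates for $e^R(t)$, one for each value of the next bit. Hence $M^R_t\succeq M^R_{t-1}-\gamma I$. Since $R_i\subseteq R$, we also have $M_t^{R_i}\succeq M_t^R-\gamma I$. It follows that

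$$M_t^{R_i}\succeq D-\bar Q-2\gamma I\qquad(t\le t^*,\ 1\le i\le J).$$

For $0\le i\le J$, let $t_i\le\infty$ be the first time this inequality fails for $R_i$. The variables $t_0,\dots,t_J$ are exchangeable, so

$$\Pr[t_0<\min_{i\ge1}t_i]\le 1/(J+1)\to0.$$

With high probability, therefore, $t_0>t^*$.

For each fixed value of $(t^*,\zeta,\kappa)$, the predictions $\mu_u=\mathbb E[x_u\mid\mathcal G]$ are functions of $(y,\tau_{t^*},x_{R_0},A_{R_0})$. So with high probability

$$\mathrm{err}(\mu)\succeq M^{R_0}_{t^*}-\gamma I\succeq D-\bar Q-3\gamma I.$$

Finally, $\mathrm{err}(\mu)$ is bounded and $\Sigma=\mathbb E[\mathrm{err}(\mu)\mid\mathcal G]$. Markov's inequality completes the proof. ∎

### What the Transcript Says About a Field

For $s\in S$, put $T_s=P\cup\{s\}$. Call an adjacency bit *inner* if both its endpoints lie in $T_s$, and let $O_s$ be all the other adjacency bits.

Let $\omega_s$ consist of $x_s$ and the bits between $s$ and $V\setminus T_s$. Then $\mathcal G_s=\sigma(\mathcal G,\omega_s)$ is the result of adding $s$ to $P$. Write $r_s=r_{vs}$.

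**Lemma 3.4.** *If the random vector $X$ is a function of $(x,y,A,R,v)$, then*

$$\mathbb E\sum_{s\in S}\big|\mathbb E[X\mid\mathcal G_s]-\mathbb E[X\mid\mathcal G]\big|^2\le\mathbb E|X|^2/\alpha .$$

*Proof.* As $\ell$ grows, $\mathbb E[X\mid\mathcal G]$ is a martingale. Its expected squared increments sum to at most $\mathbb E|X|^2$, so the one at our random $\ell$ is at most $\mathbb E|X|^2/m$. The next vertex $v_{\ell+1}$ is uniform in $S$, and $|S|\le n$. ∎

The next lemma is the only place where we use that each vertex sees just its own row. Let $\omega'_s$ be a fresh sample from the conditional law of $\omega_s$ given $\mathcal G$. Put

$$\mathcal K_s=\sigma(x,y,\theta,O_s,\omega_s').$$

**Lemma 3.5.**

1. *If $X$ is a function of $(x,y,\theta,O_s)$, then $\mathbb E[X\mid\mathcal G_s]=\varphi(\omega_s)$. The function $\varphi$ is determined by $y$, $\theta$, $x_P$ and the bits between $P$ and $V\setminus T_s$. In particular, $\varphi(\omega_s)$ and $\varphi(\omega_s')$ are $\mathcal K_s$-measurable.*
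2. $\displaystyle\mathbb E\sum_{s\in S}\mathbb E[r_s\mid\mathcal K_s]^2\le\frac{Cb}{\alpha^2d}.$

*Proof.* (1) Fix $y$, $\theta$, $x_{T_s}$ and all bits between $T_s$ and its complement. The remaining variables form two groups. The first consists of the inner bits. The second consists of the classes outside $T_s$ and the bits with both endpoints outside $T_s$.

No factor of the prior or of (4) involves both groups, because $R\cap T_s=\emptyset$. The groups are therefore conditionally independent. Since $X$ involves only the second group, conditioning on the inner bits has no effect.

(2) We may take $s=v_{\ell+1}$ and multiply by $n$. Let $Y$ be the bits between $s$ and $P$.

Reveal the rows of $R$, and then the rows of the $v_j$ in decreasing order of $j$. By the chain rule and the randomness of $\ell$,

$$\mathbb E\,I(Y;\theta\mid x,y,O_s)\le Cnb/m.$$

Revealing the rows of the $v_j$ in increasing order gives likewise

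$$\mathbb E\,I(\omega_s;\theta\mid x,y,A_P)\le Cnb/m.$$

Let $\nu$ be the law of a uniform class together with independent Bernoulli$(\rho)$ bits. The variational bound on mutual information, followed by convexity, gives

$$\begin{aligned}
I(Y;\omega'_s\mid\theta,x,y,O_s)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega_s\mid\mathcal G)\,\|\,\nu\big)\\
&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega_s\mid\mathcal G,x)\,\|\,\nu\big)\\
&\le\ln k+C+I(\omega_s;\theta\mid x,y,A_P).
\end{aligned}$$

The last step uses that, given $x$, each bit has divergence $O(1/n)$ from Bernoulli$(\rho)$. Altogether,

$$\mathbb E\,I(Y;\theta,\omega_s'\mid x,y,O_s)\le Cnb/m.$$

The bits of $Y$ are independent given $(x,y,O_s)$, so their individual mutual informations sum to at most that of $Y$. The variables $\theta,O_s,\omega_s'$ do not depend on which member of $P$ is $v$, and $v$ is uniform in $P$. Hence

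$$\mathbb E\,I(A_{vs};\theta,\omega'_s\mid x,y,O_s)\le Cnb/m^2.$$

By Pinsker's inequality and (1), $\mathbb E\big[\mathbb E[r_s\mid\mathcal K_s]^2\big]\le Cnb/(m^2d)+C/n^2$. ∎

Let

$$\Psi=\big(e^R_v(t^*),\ \kappa(\hat\sigma_v)\big),$$

with the second entry replaced by $1$ if $t^*<B$. This is a function of $(x,y,\theta,A_R)$. Our main lemma says that the field satisfies Stein's identity, even jointly with $\Psi$. Covariances below involve no complex conjugation.

**Lemma 3.6.** *Let $z\in\mathbb R^k$, let $\psi$ be bounded and continuous, and put $F=\psi(\Psi)e^{\mathrm iz\cdot h_v}$. Then*

$$\mathbb E\,\big|\mathrm{Cov}(h_v,F\mid\mathcal G)-\mathrm i\,\Sigma z\,\mathbb E[F\mid\mathcal G]\big|\to0 .$$

*Proof.* Denote the vector inside the absolute value by $\Delta(\mathcal G)$. Define $\Delta(\mathcal G_s)$ in the same way, using $\Sigma_s=\frac1n\sum_u\mathrm{Cov}(x_u\mid\mathcal G_s)$.

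Let $X=\big(F,\ h_v,\ h_vF,\ (x_u/\sqrt n)_{u\in V}\big)$, and put

$$\varepsilon_s=\big|\mathbb E[X\mid\mathcal G_s]-\mathbb E[X\mid\mathcal G]\big|+|r_s|.$$

By Lemma 3.4, $\mathbb E\sum_{s\in S}\varepsilon_s^2\le C/\alpha$. The covariance of an indicator vector with mean $\mu$ is $\mathrm{diag}(\mu)-\mu\mu^\top$, so $\|\Sigma_s-\Sigma\|\le C\varepsilon_s$.

To remove the inner bits from $F$, define

$$h^s=\sum_{u\notin T_s}r_{vu}x_u,\qquad F^s=\psi(\Psi)e^{\mathrm iz\cdot h^s},\qquad\eta=\exp\Big(-\mathrm iz\cdot\!\!\sum_{u\in P\setminus\{v\}}\!\!r_{vu}x_u\Big).$$

Then $\eta$ is $\mathcal G$-measurable, $|\eta|=1$, and $\eta F=e^{\mathrm ir_sz\cdot x_s}F^s$. It suffices to show that $\Delta=\eta\Delta(\mathcal G)$ tends to $0$ in $L^1$.

*Step 1: expansion.* We have

$$\mathrm{Cov}(h_v,\eta F\mid\mathcal G)=\sum_{s\notin P}r_{vs}\,\mathrm{Cov}(x_s,\eta F\mid\mathcal G).$$

The terms with $s\in R$ together have $L^1$-norm $O(\sqrt{|R|/n})$. For $s\in S$, substitute $\eta F=F^s+\mathrm ir_s(z\cdot x_s)\eta F+O(r_s^2)$. In the middle summand, first replace $F$ by $\mathbb E[F\mid\mathcal G_s]$, which changes nothing, and then by $\mathbb E[F\mid\mathcal G]$. The $s$-th term becomes

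$$r_s\,\mathrm{Cov}(x_s,F^s\mid\mathcal G)+\mathrm i\eta\, r_s^2\,\mathrm{Cov}(x_s\mid\mathcal G)z\,\mathbb E[F\mid\mathcal G]+O\big(r_s^2\,\mathbb E[\varepsilon_s\mid\mathcal G]\big).$$

By (1) and Cauchy–Schwarz, the errors sum to $O((\alpha d)^{-1/2})$ in expectation.

Next we show that $\sum_{s\in S}r_s^2\,\mathrm{Cov}(x_s\mid\mathcal G)-\Sigma\to0$ in $L^1$. The covariances have entries in $[-1,1]$ and do not depend on the choice of $v\in P$. So each entry of $\sum_{s\in S}(r_s^2-\frac1n)\mathrm{Cov}(x_s\mid\mathcal G)$ has expected absolute value at most

$$\frac1m\,\mathbb E\max_{c\in\{\pm1\}^{V}}\ \sum_{u\in P,\,s\in S}c_uc_s\Big(r_{us}^2-\frac1n\Big).$$

For fixed $c$ and $x$, the summands are independent and of size $O(1/d)$. Their sum has mean $O(n/\sqrt d)$ and variance $O(n/d)$. Bernstein's inequality and a union bound over the $2^n$ sign vectors bound the display by $O(1/(\alpha\sqrt d))$. Since $|S|=n-o(n)$, we conclude that

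$$\Delta-\sum_{s\in S}r_s\,\mathrm{Cov}(x_s,F^s\mid\mathcal G)\to0\quad\text{in }L^1. \tag{5}$$

*Step 2: removing the inner bits.* By Lemma 3.5(1), $\mathbb E[F^s\mid\mathcal G_s]=\varphi_s(\omega_s)$. Let $x'_s$ be the class vector in $\omega_s'$, and put

$$Z_s=\tfrac12(x_s-x_s')\big(\varphi_s(\omega_s)-\varphi_s(\omega_s')\big).$$

Then $Z_s$ is $\mathcal K_s$-measurable, and $\mathbb E[Z_s\mid\mathcal G]=\mathrm{Cov}(x_s,F^s\mid\mathcal G)$. Moreover, $|\varphi_s(\omega_s)-\eta\,\mathbb E[F\mid\mathcal G]|\le C\varepsilon_s$. As $\omega'_s$ has the same conditional law as $\omega_s$, this gives

$$\mathbb E\sum_{s\in S}|Z_s|^2\le C/\alpha. \tag{6}$$

Lemma 3.5(1) also shows that

$$\Delta_s:=\eta e^{-\mathrm ir_sz\cdot x_s}\Delta(\mathcal G_s)=\mathrm{Cov}(h^s,F^s\mid\mathcal G_s)-\mathrm i\,\Sigma_sz\,\mathbb E[F^s\mid\mathcal G_s]$$

is $\mathcal K_s$-measurable. By the definition of $\varepsilon_s$, we have $|\Delta-\Delta_s|\le C\Lambda\varepsilon_s$, where $\Lambda=1+\mathbb E[|h_v|\mid\mathcal G]$ and $\mathbb E\Lambda^2\le C$.

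Put $\Gamma=\overline\Delta/(1+|\Delta|)$ and $\Gamma_s=\overline{\Delta_s}/(1+|\Delta_s|)$. Splitting according to whether $\Lambda\le d^{1/3}$,

$$\mathbb E\sum_sr_s^2|\Gamma-\Gamma_s|^2\le\frac{Cd^{2/3}}{d}\,\mathbb E\sum_s\varepsilon_s^2+4\,\mathbb E\Big[\mathbf 1[\Lambda>d^{1/3}]\sum_sr_s^2\Big]\le\frac{C}{\alpha d^{1/3}}. \tag{7}$$

The last step uses Cauchy–Schwarz and Chebyshev's inequality.

*Step 3: testing against $\Gamma$.* Both $\Gamma$ and $r_s$ are $\mathcal G$-measurable. By (5),

$$\begin{aligned}
\mathbb E\frac{|\Delta|^2}{1+|\Delta|}&=\mathbb E\sum_sr_s\,\Gamma\cdot Z_s+o(1)\\
&=\mathbb E\sum_sr_s(\Gamma-\Gamma_s)\cdot Z_s+\mathbb E\sum_s\mathbb E[r_s\mid\mathcal K_s]\,\Gamma_s\cdot Z_s+o(1).
\end{aligned}$$

By (6) and (7), the first sum is $O(d^{-1/6}/\alpha)$. By (6) and Lemma 3.5(2), the second is $O(\alpha^{-3/2}\sqrt{b/d})$. Both tend to $0$ by the choice of $\alpha$. Hence $\mathbb E|\Delta|\to0$. ∎

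### Main Result

Stein's identity implies that $\Psi$ knows no more about $\sigma_v$ than a Gaussian channel does.

**Lemma 3.7.** *Every sequence of values of $n$ tending to infinity has a subsequence on which $(\sigma_v,y_v,\Sigma,\zeta,\Psi)$ converges in law, to a limit $(\sigma,y,\Sigma,\zeta,\Psi)$ with the following property. Conditionally on $(\Sigma,\zeta)$, the matrix $Q=D-\Sigma$ satisfies $0\preceq Q\preceq\bar Q$, the pair $(\sigma,y)$ has law $\pi$, and $\Psi$ can be realized as a randomized function of the output of $\mathcal C(Q)$.*

*Proof.* Adjoin $h_v$ and $\mathbb E[h_v\mid\mathcal G]$ to the tuple. Both are bounded in $L^2$, so a subsequence converges in law. Call their limits $h$ and $\hat h$. Lemma 3.3 gives $Q\preceq\bar Q$. We establish three further properties.

*(a) The triple $(\sigma,y,h)$ has the law of $\mathcal C(D)$ and is independent of $(\Sigma,\zeta)$.*

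By (1) and Lindeberg's theorem, the triples $(\sigma_u,y_u,h_u)$ of two distinct vertices converge to two independent copies of $\mathcal C(D)$. By the second moment method, their empirical law over $u\in P$ converges in probability to that law. The pair $(\Sigma,\zeta)$ does not depend on the uniform choice of $v\in P$. This proves (a).

*(b) Given $(y,h)$, the class $\sigma$ is independent of $(\Sigma,\zeta,\Psi)$.*

Given the graph, the features and all other classes, the probability of $\sigma_v=a$ is proportional to

$$\pi(a,y_v)\prod_{s\ne v}(1+r_{vs}W_{a\sigma_s})=\pi(a,y_v)\exp\big(w_a\cdot h_v-\tfrac12w_a^\top Dw_a+o_{\Pr}(1)\big),$$

by (1) and Taylor expansion.

Let $K_u=(V\setminus P)\cup\{1,\dots,u-1\}$ and $h'=\sum_{s\notin P}r_{vs}x_s$. Then $h'$ is determined by $(A,x_{K_v})$, and $h'-h_v\to0$ in $L^2$. So the posterior of $\sigma_v$ given $(A,y,x_{K_v})$ is $\hat x(D;y_v,h')+o_{\Pr}(1)$.

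Let $\Theta$ consist of $t^*,\zeta,\kappa$ and of $\Sigma$ rounded to multiples of $1/n$. By the chain rule,

$$\sum_{u\in P}I(\sigma_u;\Theta\mid A,y,x_{K_u})\le H(\Theta)=O(\log n)=o(m).$$

By Pinsker's inequality, conditioning also on $\Theta$ changes the posterior of $\sigma_v$ by $o_{\Pr}(1)$. The variables $y_v,h',\zeta,\Psi$ and the rounded $\Sigma$ are functions of $(A,y,x_{K_v},\Theta)$. In the limit, the posterior of $\sigma$ given $(y,h,\Sigma,\zeta,\Psi)$ is therefore $\hat x(D;y,h)$. This proves (b).

*(c) Given $(\sigma,y,\hat h,\Sigma,\zeta,\Psi)$, the field $h$ has law $\mathcal N(\hat h,\Sigma)$.*

The variables $\sigma_v,y_v,\mathbb E[h_v\mid\mathcal G],\Sigma,\zeta$ are $\mathcal G$-measurable. For every bounded continuous function $g$ of them, Lemma 3.6 and uniform integrability give

$$\mathbb E\big[g\,\psi(\Psi)\,e^{\mathrm iz\cdot h}(h-\hat h-\mathrm i\Sigma z)\big]=0$$

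in the limit. Thus the conditional characteristic function $\chi$ of $h$ satisfies $\nabla\chi(z)=(\mathrm i\hat h-\Sigma z)\chi(z)$. This holds almost surely for all rational $z$, and by continuity for all $z$. Solving the equation proves (c).

Now fix $(\Sigma,\zeta,y)$ and a class $a$ with $\pi(a,y)>0$. Let $\mathbb P_a$ be the conditional law given $\sigma=a$. By (c), under $\mathbb P_a$ the vector $h-\hat h$ has law $\mathcal N(0,\Sigma)$ and is independent of $(\hat h,\Psi)$. By (a), $h\sim\mathcal N(Dw_a,D)$. Dividing characteristic functions shows that $Q\succeq0$ and

$$\xi:=\hat h-\Sigma w_a\sim\mathcal N(Qw_a,Q).$$

Let $a'$ be another class with $\pi(a',y)>0$, and put $w=w_{a'}-w_a$. By (a) and (b), the law of $(h,\Psi)$ under $\mathbb P_{a'}$ has density

$$\exp\big(w\cdot(h-Dw_a)-\tfrac12w^\top Dw\big)$$

with respect to its law under $\mathbb P_a$. Integrating out $h-\hat h$ leaves the weight

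$$\exp\big(w\cdot(\xi-Qw_a)-\tfrac12w^\top Qw\big).$$

This is the density of $\mathcal N(Qw_{a'},Q)$ with respect to $\mathcal N(Qw_a,Q)$. So the single kernel $\mathbb P_a(\Psi\in\cdot\mid\xi)$, applied to the output of $\mathcal C(Q)$, produces the correct law of $\Psi$ for every class. ∎

**Theorem 3.8.** *In every block model with $d\to\infty$, every blackboard protocol of length $o(nd)$ has accuracy at most $\mathrm{BP}^++o(1)$. So does every MP-GNN with information complexity $o(d)$.*

*Proof.* By Lemma 3.1 it suffices to consider protocols. Pass to a subsequence on which the accuracy tends to its upper limit, and then to a further one as in Lemma 3.7. Write the limit of $\Psi$ as $(e,\tilde\sigma)$, and let $x$ be the indicator vector of $\sigma$.

Given the graph, the classes, the features and $R$, the vertex $v$ is uniform in $V\setminus R$. Since $|R|=o(n)$, inequality (3) yields

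$$\mathbb E\big(\zeta\cdot(x-e)\big)^2\le\mathbb E\,\zeta^\top(D-\bar Q)\zeta .$$

On the other hand, Lemma 3.7 and $\Phi(Q)\preceq\Phi(\bar Q)=\bar Q-\delta I$ yield

$$\mathbb E\big(\zeta\cdot(x-e)\big)^2\ge\mathbb E\,\zeta^\top\big(D-\Phi(Q)\big)\zeta\ge\mathbb E\,\zeta^\top(D-\bar Q)\zeta+\delta\,\mathbb E|\zeta|^2 .$$

Hence $\zeta=0$ in the limit, so the probability of a crossing tends to $0$. With high probability $t^*=B$, and the second entry of $\Psi$ is the protocol's optimally relabeled guess. The limiting accuracy is thus $\Pr[\tilde\sigma=\sigma]$. By Lemma 3.7 this is at most $\mathbb E\,\mathrm{acc}(Q)\le\mathrm{acc}(Q^\delta)$. Let $\delta\downarrow0$. ∎

### Comparison to Sum Aggregation

That iterative sums can attain the BP value is familiar from approximate message passing (Deshpande et al., 2017; Lesieur et al., 2017). The appendix gives a short proof for our setting. It uses color coding (Alon et al., 1995), which Hopkins and Steurer (2017) applied to block models.

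**Theorem 3.9.** *For every $\varepsilon>0$ there is an MP-GNN with accuracy at least $\mathrm{BP}-\varepsilon-o(1)$. It has constant depth and width, and information complexity $O(\log d)$. It uses only sum aggregation, a global sum, and random initial colors from a fixed finite set.*

Write $\mathrm{BP}(\lambda)$ and $\mathrm{BP}^+(\lambda)$ for the model in which $W$ is replaced by $\lambda W$.

**Corollary 3.10.** *Suppose $\Phi(0)$ is positive definite, as it is when the features reveal each label with a fixed positive probability. Then $\mathrm{BP}^+(\lambda)\le\mathrm{BP}(\lambda')$ whenever $0<\lambda<\lambda'$. For all but countably many $\lambda>0$, the supremum of the asymptotic accuracies of MP-GNNs with information complexity $o(d)$ is exactly $\mathrm{BP}(\lambda)$, and sum aggregation approaches it.*

*Proof.* At strength $\lambda$, the channel $\mathcal C(Q)$ is equivalent to $\mathcal C(\lambda^2Q)$ at strength $1$. Let $Q'\succeq\Phi(0)\succ0$ be the fixed point $Q^0$ at strength $\lambda'$, and put $Q''=(\lambda'/\lambda)^2Q'$.

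At strength $\lambda$ we have $\Phi(Q'')=Q'\preceq Q''-\delta I$ for some $\delta>0$. By monotonicity, $Q^\delta\preceq Q''$. Hence $\mathrm{BP}^+(\lambda)\le\mathrm{acc}(Q'')=\mathrm{BP}(\lambda')$.

The function $\mathrm{BP}(\cdot)$ is therefore monotone, and it equals $\mathrm{BP}^+(\cdot)$ at each of its continuity points. Apply Theorems 3.8 and 3.9. ∎

In the *symmetric model*, the classes are uniform, there are no features, and $W=\lambda(kI-\mathbf 1\mathbf 1^\top)$. Here $\lambda=1$ is the Kesten–Stigum threshold. The following is proved in the appendix. Its second part is the known exhaustive-search argument (cf. Banks et al., 2016).

**Corollary 3.11.** *In the symmetric model with $k\ge2$ and $0<\lambda<1$:*

1. *Every MP-GNN with information complexity $o(d)$ has accuracy $1/k+o(1)$.*
2. *Some two-layer MP-GNN with information complexity $O(d\log(n/d))$ has accuracy at least $1-\frac5\lambda\sqrt{\ln k/k}-o(1)$.*

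## 4 Concluding Remarks

On block models of growing degree, the limit of an MP-GNN is set by how much of each neighborhood its aggregations retain. If they retain $o(d)$ bits, then depth, attention, identifiers and unlimited computation together cannot exceed $\mathrm{BP}^+$. At generic parameters of the semi-supervised problem, a constant number of sum layers already comes arbitrarily close to this value.

Theorem 3.8 also applies to the broadcast congested clique, where every vertex broadcasts $O(\log n)$ bits per round. Beating $\mathrm{BP}^+$ by a constant takes $\Omega(d/\log n)$ rounds there.

The following questions are not settled here.

1. We assume $d\to\infty$. At bounded degree the fields are not Gaussian, and the corresponding statement is open.
2. When $d=o(n)$, a factor $\log(n/d)$ separates our lower bound from the cost of listing a neighborhood.
3. Lemma 3.1 uses that memory is held at vertices. Networks with states on edges, or on tuples of vertices, are not covered.

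## A Limited to Belief Propagation

**Proof of Lemma 3.2.** Write $e_u=e_u^U(t)$. Then

$$\mathrm{err}(g)-M_t^U=\frac1n\sum_u(e_u-g_u)(e_u-g_u)^\top+\frac1n\sum_u\big(N_u+N_u^\top\big),$$

where $N_u=(x_u-e_u)(e_u-g_u)^\top$. The first sum is positive semidefinite. Each entry of $N_u+N_u^\top$ is a martingale difference bounded by $2$.

By Azuma's inequality, a given entry of the second term exceeds $\gamma/k$ in absolute value with probability at most $2e^{-\gamma^2n/(8k^2)}$. If no entry does, that term has operator norm at most $\gamma$. ∎

**Proof of Theorem 3.9.** Choose $T$ with $\mathrm{acc}(Q_T)\ge\mathrm{BP}-\varepsilon/2$. Let $q>T$, and give each vertex an independent uniform color $c(u)\in[q]$.

For $0\le j\le T$, a set $E\subseteq[q]$ of $T-j$ excluded colors, and a vertex with $c(u)\notin E$, define

$$\xi_u^{0,E}=0,\qquad\xi_u^{j,E}=\sum_{s:\ c(s)\notin E\cup\{c(u)\}}r_{us}\,g_s^{\,j-1,\,E\cup\{c(u)\}}\quad(j\ge1).$$

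Here $g_u^{j,E}$ is $\hat x(Q_j;y_u,\xi_u^{j,E})$ with its coordinates rounded to multiples of $1/q$. Put $g_u^{j,E}=0$ if $c(u)\in E$.

Each $\xi_u^{j,E}$ is a linear combination of a neighbor sum and a global sum. So this recursion is an MP-GNN with $T$ layers and constant width. Its aggregation values at $u$ take $O(\log(2+\deg u))$ bits. By concavity, the average is $O(\log d)$ with high probability.

We claim the following for each color $c\notin E$. The empirical law of $(\sigma_u,g_u^{j,E})$ over the vertices of color $c$ approaches the law of $(\sigma,\hat x)$ in $\mathcal C(Q_j)$. Convergence is in probability, letting first $n\to\infty$ and then $q\to\infty$.

For $j=0$ this is the law of large numbers. For $j\ge1$, the vectors $g_s=g_s^{j-1,E\cup\{c\}}$ use no adjacency bit at a vertex of color $c$. Condition on the classes, the features, the colors and all bits not incident with color $c$. By (1) and Lindeberg's theorem, the vectors $\xi_u^{j,E}$ with $c(u)=c$ are then independent and asymptotically Gaussian, with

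$$\text{mean }\ \frac1n\sum_sg_sx_s^\top w_{\sigma_u}\qquad\text{and covariance }\ \frac1n\sum_sg_sg_s^\top.$$

At most $T$ of the $q$ colors are excluded. By induction, both $\frac1n\sum_sg_sx_s^\top$ and $\frac1n\sum_sg_sg_s^\top$ approach $\Phi(Q_{j-1})=Q_j$. The claim follows from the continuity of $\hat x$ and the law of large numbers.

Finally, let $u$ guess a class $a$ maximizing $(g_u^{T,\emptyset})_a+\beta a$. Choose $0<\beta<\varepsilon/(4k)$ so that ties have probability zero under the limit law, which excludes only countably many values. For large $q$, the accuracy is at least $\mathrm{acc}(Q_T)-\varepsilon/2-o(1)$. ∎

**Proof of Corollary 3.11.** (1) Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$, so that $W=\lambda k\Pi$. Put $Q=\mathbf 1\mathbf 1^\top/k^2+\varepsilon I$. In $\mathcal C(Q)$, the posterior $\hat x$ is the softmax of $W\xi$. This vector has the law of $\varepsilon\lambda^2k^2\Pi x+\sqrt\varepsilon\,\lambda k\,\Pi g$, with $g$ standard Gaussian.

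Thus $\hat x=\mathbf 1/k+\sqrt\varepsilon\,\lambda\Pi g+O(\varepsilon)$ in $L^2$, and $\mathbb E\hat x=\mathbf 1/k$. For small $\varepsilon$,

$$\Phi(Q)=\mathbf 1\mathbf 1^\top/k^2+\varepsilon\lambda^2\Pi+O(\varepsilon^{3/2})\preceq Q-\delta I,\qquad\delta=\varepsilon(1-\lambda^2)/2 .$$

By monotonicity, $Q^\delta\preceq Q$. Hence $\mathrm{BP}^+\le\mathrm{acc}(Q)=1/k+O(\sqrt\varepsilon)$. Let $\varepsilon\downarrow0$ and apply Theorem 3.8. The accuracy is always at least $1/k$, by averaging over $\kappa$.

(2) The first layer outputs each neighbor list. Encoding the gaps between consecutive identifiers takes $O(d\log(n/d))$ bits per vertex on average. The second layer sees all vertex values, hence the whole graph. Among the labelings $\sigma'$ whose class sizes are within $n^{2/3}$ of $n/k$, it selects one maximizing

$$\sum_{u<s}r_{us}\mathbf 1[\sigma'_u=\sigma_s'].$$

With high probability, the true labeling is among the candidates.

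Let $F_{aa'}$ be the fraction of vertices with $\sigma_u=a$ and $\sigma'_u=a'$, and let $\|F\|$ be the Frobenius norm. Given $\sigma$, the score of $\sigma'$ has mean $\frac{\lambda n}2(k\|F\|^2-\frac1k)+o(n)$ and variance $(1+o(1))\frac n{2k}$.

By Bernstein's inequality and a union bound over $k^n$ labelings, with high probability all scores are within $\frac54n\sqrt{\ln k/k}$ of their means. The true labeling has $k\|F\|^2=1+o(1)$. So the maximizer satisfies

$$k\|F\|^2\ge1-\frac5\lambda\sqrt{\frac{\ln k}k}-o(1).$$

The matrix $kF$ is within $o(1)$ of a doubly stochastic matrix. By Birkhoff's theorem,

$$k\|F\|^2=\langle kF,F\rangle\le\max_\kappa\sum_aF_{\kappa(a),a}+o(1).$$

The maximum on the right is the fraction of vertices classified correctly after optimal relabeling. ∎
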